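# What the Bootstrap Correction Does to the Random Forest Out-Of-Bag Variance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-bag estimator of residual variance can be corrected for bias by a parametric bootstrap that keeps the trees fixed. The available theory requires subsamples of size $o(\sqrt n)$. We ask what the correction does at the subsample sizes used in practice. The key is a converse to Stone's theorem for weights that depend on the responses. For fully grown trees, and for any fixed node size in Gaussian models, an $L_2$-consistent forest must have vanishing weights, in every dimension and whatever rule selects its midpoint cuts. This yields a necessary and sufficient condition for the correction to preserve consistency. The condition holds for CART in additive models, but other rules can violate it even with very small subsamples. Moreover, the correction need not reduce the bias. It enlarges the bias of Breiman's fully grown forest with one covariate, and for median forests it only reverses the sign.

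## 1. Introduction

A random forest [1] averages regression trees grown on resamples of the data. The trees that miss an observation provide its out-of-bag (OOB) prediction. The sample variance of the OOB errors estimates the residual variance, but it also contains the estimation error of the forest. Mendez and Lohr [2] proposed to estimate this error by a parametric bootstrap and subtract it.

Ramosaj and Pauly [3] showed that the uncorrected estimator is consistent whenever the forest is $L_2$-consistent. They state the same for the corrected estimator, in a version that keeps the trees and refills their leaves, if each tree uses $o(\sqrt n)$ observations drawn without replacement. Later work [4] treats the effect of finitely many trees. Breiman's forest, however, draws $n$ observations with replacement. We therefore ask whether, at such subsample sizes, the correction can spoil a consistent estimator, and whether it reduces the bias at all.

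The correction feeds fresh noise through the fitted weights, so it can vanish only if their sum of squares does. For weights that ignore the responses, this follows from consistency, as in the necessity part of Stone's theorem [5]. The lower bounds in [6, 7] rest on the same fact. CART weights depend on the responses, so a heavily weighted error might be offset by other errors. Chetverikov, Shaikh and Wilhelm [8] recently identified this obstacle and overcame it for a single covariate, using the ordering of the line. In higher dimensions, the dependence between small leaves and their responses has been controlled by an additional hypothesis [9], by sample splitting [10], or by a second bootstrap [11].

We show that such offsetting cannot produce consistency in any dimension, even if the splitting rule is designed for that purpose. This determines when the correction preserves consistency. We then study the bias that remains after correcting.

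Section 2 introduces the forest and states the result on its weights. Section 3 treats the corrected estimator. All proofs are in the appendix.

## 2. Model Framework and Random Forest

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$, where
$$Y=m(X)+\epsilon. \tag{1}$$
The error $\epsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2>0$, and $E|Y|^{2+\eta}<\infty$ for some $\eta>0$. The law $\mu$ of $X$ has a density on $[0,1]^p$ that is bounded away from $0$ and $\infty$. The dimension $p$ is fixed, and $|A|$ denotes the volume of a region $A$.

Each tree draws $a=a_n\le n$ indices, where $a_n\to\infty$, with or without replacement. In the latter case we assume $\limsup a_n/n<1$. Let $S$ be the set of drawn indices and $N_j$ the multiplicity of $j$.

A *tree on $S$* cuts the cube recursively, orthogonally to the axes. As in [9] and in standard software, each cut lies halfway between two in-bag points of its node that are consecutive in the cut direction. We call them the *supporting points* of the cut. The *rule* that chooses the tree may be any measurable function of the drawn observations and an independent seed, and may depend on $n$. CART with any number $m_{try}$ of candidate directions is one such rule. We write $\Theta$ for the draws and the seed.

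For $j\in S$, let $A_j$ be the leaf containing $X_j$ and let $w_j=N_j/\sum_{l:X_l\in A_j}N_l$. On a leaf $A$, the tree $T$ predicts $\sum_{j\in S:X_j\in A}w_jY_j$. As in [3], we consider the infinite forest. Its vector of OOB predictions is $\hat Y=WY$, where
$$W_{ij}=E_\Theta\big[w_j\mathbf 1\{j\in S,\ X_i\in A_j\}\mid i\notin S\big],\qquad v_n=\frac1n\sum_{i,j}W_{ij}^2. \tag{2}$$
The matrix $W$ has zero diagonal and unit row sums. We use $L_2$-consistency in the OOB form of [3, Corollary 1]:
$$E\big(\hat Y_1-m(X_1)\big)^2\longrightarrow0. \tag{3}$$

We consider three regimes.

- **(T1)** Every tree has at most $t_n$ leaves, and $t_n/n\to0$. This is automatic if $a_n/n\to0$.
- **(T2)** The trees are fully grown, so each leaf contains one distinct observation.
- **(T3)** For a fixed $\nu$, each leaf holds at most $\nu$ draws or only copies of one observation. In addition, $m$ is bounded and $\epsilon$ is Gaussian.

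The stopping rule in (T2) is the default of scikit-learn. The one in (T3) is the default of `randomForest` and `ranger`; see [8].

Grow two trees $T,T'$ with independent draws and seeds on $Z_2,\dots,Z_n$. Denoting their leaves by $A$ and $A'$, define their *overlap* as
$$O_n=\sum_{A'}\max_A|A\cap A'|.$$

**Theorem 1.** *Assume (3) and one of (T1)–(T3). Then $Ev_n\to0$. If (T2) or (T3) holds and $\liminf a_n/n>0$, then also $EO_n\to0$.*

Case (T1) is easy. In the other cases, the proof averages $T$ over small boxes shaped like the leaves of $T'$. Where the two trees have comparable shapes, this average retains the error of an individual observation. Where they do not, it mixes many leaves and varies too simply to compensate.

The theorem also gives inconsistency results in every dimension, including an integrated version of the one in [8] under our assumptions.

**Corollary 1.** *Assume (T2) or (T3) and $\liminf a_n/n>0$. Suppose that, for the leaf containing an OOB point, the ratio of the longest to the shortest side is bounded in probability. Then (3) fails.*

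## 3. Residual Variance Estimation

Write $\|x\|_n^2=n^{-1}\sum_ix_i^2$. Let $\hat\sigma^2_{RF}$ be the sample variance, with divisor $n$, of the OOB errors $\hat\epsilon=Y-\hat Y$. Given the data, let $\epsilon^*_1,\dots,\epsilon^*_B$ be independent vectors of i.i.d. entries with mean $0$ and variance $\hat\sigma^2_{RF}$. The corrected estimator of [3] is
$$\hat\sigma^2_{RFboot}=\hat\sigma^2_{RF}-\hat R_B,\qquad \hat R_B=\frac1B\sum_{b=1}^B\big\|W(\hat Y+\epsilon_b^*)-\hat Y\big\|_n^2. \tag{4}$$
The number $B\ge1$ may vary arbitrarily with $n$. Put $\mathbf m=(m(X_i))_{i\le n}$ and $D=W\mathbf m-\mathbf m$. Thus $D$ is the error of the fitted weights when applied to noiseless responses.

**Theorem 2.** *Assume (3) and one of (T1)–(T3). Then*
$$\hat\sigma^2_{RFboot}+\|D\|_n^2\xrightarrow{L_1}\sigma^2.$$
*In particular, $\hat\sigma^2_{RFboot}$ is $L_1$-consistent if and only if*
$$E\|D\|_n^2\longrightarrow0. \tag{5}$$

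**Corollary 2.** *Under the assumptions of Theorem 2, $\hat\sigma^2_{RFboot}$ is $L_1$-consistent in each of the following cases.*

*(a) The trees have at most $t_n=o(a_n)$ leaves. The rule and $m$ are arbitrary.*

*(b) The trees are CART trees with any $m_{try}$, grown fully or to a fixed node size, and $m$ is bounded and additive.*

So neither $a_n^2/n\to0$ nor sampling without replacement is needed. For general rules, these two conditions are not sufficient either.

**Proposition 1.** *Let $p=2$, let $X$ be uniform and $\epsilon$ Gaussian. Draw an even number $a_n=o(n)$ of points without replacement. There are a bounded additive $m$ and a rule with fully grown trees such that (3) holds but*
$$\hat\sigma^2_{RFboot}\xrightarrow{L_1}\Big(1-\frac2{15\pi}\Big)\sigma^2.$$

**Remark 1** (Relation to the earlier consistency theorem). The rule in Proposition 1 is not CART, so it does not contradict the statement of [3, Theorem 2]. It does expose a gap in that proof, which uses no property of the split criterion. The proof bounds $E[W_{ij}W_{il}\epsilon_j\epsilon_l]$ by a multiple of $E[\epsilon_j\epsilon_l]=0$, and this fails for response-dependent weights.

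### 3.1. Bias after Correction

We now turn to the second question. The *median rule* picks a uniformly random direction at each node and divides the distinct in-bag points into halves, rounding the lower half down. It continues until the tree is fully grown.

**Theorem 3.** *If $W$ depends only on the covariates and $m$ is constant, then $E\hat\sigma^2_{RFboot}<\sigma^2$ for every $n$. Further, let $X$ be uniform and $m$ Lipschitz, and draw $a_n=n$ points with replacement.*

*(a) For $p=1$ and Breiman's forest of fully grown CART trees,*
$$E\hat\sigma^2_{RF}\to\frac{2e}{e+1}\,\sigma^2=1.462\ldots\sigma^2,\qquad \limsup_n E\hat\sigma^2_{RFboot}<0.49\,\sigma^2.$$

*(b) For $p\ge2$ and the median rule, (3) holds, $Ev_n\asymp(\log n)^{-(p-1)/2}$, and*
$$E\hat\sigma^2_{RF}-\sigma^2\sim\sigma^2Ev_n,\qquad E\hat\sigma^2_{RFboot}-\sigma^2\sim-\sigma^2Ev_n.$$

In (a) the correction increases the absolute bias. In (b) it subtracts twice the bias, so $\hat\sigma^2_{RF}-\hat R_B/2$ has a bias of smaller order than either estimator. The logarithmic order in (b) is familiar from centered and median forests [16, 17]; the reversal of the bias is the new part.

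## 4. Conclusion

In the regimes considered here, a consistent forest must spread its weights, however its cuts use the responses. The fixed-tree correction therefore preserves consistency exactly when those weights also reproduce the noiseless regression function. Small subsamples neither guarantee this nor are required for it. Even when consistency is preserved, the correction may leave the size of the bias unchanged.

Several cases remain open. We have not verified (5) for deep CART trees in non-additive models, and Theorem 3 does not give the bias of CART for $p\ge2$. For node sizes above one and $a_n\asymp n$, our proof uses the tails of the Gaussian distribution.

## 5. Appendix

Constants $c,C>0$ may depend on the model, $\nu$, the resampling scheme and the order of a moment, but not on $n$. Write $s=|S|$ and $Pg=Eg(Z)$, where only the fresh observation $Z$ is integrated out. The concentric dilate of a box $A$ by a factor $\lambda$ is $\lambda A$. The function $\phi(u)=u\log(e/u)$ is increasing and concave on $[0,1]$.

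The probability $\mathbb P(1\notin S)$ is bounded away from zero, so bounds on nonnegative quantities survive conditioning on this event. By the bounded differences inequality, $\mathbb P(s<a/2)\le e^{-ca}$. This event contributes negligibly to all estimates below.

We begin with four lemmas on trees. The first two are an instance of sample compression [12].

For nonempty $V\subset S$, *restrict* a tree to $V$ as follows. Delete each cut that has no point of $V$ on one side, and move the other cuts to the midpoints determined by $V$. Let $A_j^V$ be the resulting leaf of $j\in V$.

**Lemma 1.** *There are at most $(5p)^{|V|}$ trees on $V$. Moreover, $A_j\subset3A_j^V$. If $V$ contains $j$ and the supporting points of the faces of $A_j$, then $A_j^V=A_j$.*

*Proof.* Given the points, a tree is determined by its binary shape, its cut directions and the number of points in each leaf. There are at most $\sum_t(4p)^{t-1}\binom{|V|-1}{t-1}\le(5p)^{|V|}$ such descriptions.

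A cut forming a face of $A_j^V$ has moved by at most half the gap between its new supporting points. This is at most its distance from $X_j$, which gives the inclusion. Finally, each face of $A_j$ not on the boundary of the cube comes from the last cut on its branch with that direction and side. Under the stated condition these cuts are retained and do not move. ∎

**Lemma 2.** *Fix $H\subset S$. Let $Z_j$, $j\in H$, be i.i.d. copies of $Z$, and let the other observations be fixed. To each family $\mathcal A$ of boxes marked with signs, assign measurably a function $g=g_{\mathcal A}$ with $|g|\le1$. For every $q$, with probability at least $1-s^{-q}$,*
$$\frac1s\Big|\sum_{j\in H}\big(g(Z_j)-Pg\big)\Big|\le C\sqrt{P|g|\,\phi(t/s)}+C\phi(t/s) \tag{6}$$
*holds for all $t\ge1$ and all marked families of $t$ leaves of any tree on $S$.*

*Proof.* By Lemma 1, such a family consists of leaves of a tree on a set $V$ with $|V|\le(4p+1)t$. The set, the description of that tree and the marks can be chosen in at most $\exp\{Cs\phi(t/s)\}$ ways. Given one choice and $(Z_j)_{j\in V}$, the function $g$ is fixed. Apply Bernstein's inequality on $H\setminus V$, and bound the remaining terms by $2|V|$. Since $s\phi(t/s)\ge\log(es)$, a union bound over the choices and over $t$ finishes the proof. ∎

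Take $H=S$ and $g=\mathbf 1_U$. With the same probability, every union $U$ of leaves of one tree that contains $u$ points of $S$ satisfies
$$\mu(U)\le C\phi(u/s). \tag{7}$$

**Lemma 3.** *Let $\kappa_j=aw_j\mu(A_j)$ and $c_j=\sum_iW_{ij}$. For every $q\ge1$, both $E[a^{-1}\sum_{j\in S}\kappa_j^q]$ and $Ec_1^q$ are bounded.*

*Proof.* Let $\rho_j$ be $s\mu(A_j)$ divided by the number of points of $S$ in $A_j$. If $u$ points have $\rho_j>y$, then (7) gives $yu/s\le C\phi(u/s)$, so $u\le se^{1-y/C}$. Also $\rho_j\le s$ always. Hence $E[s^{-1}\sum_j\rho_j^q]\le C$ for each $q$. As $\kappa_j\le N_j\rho_ja/s$ and $E\sum_jN_j^q\le Ca$, the first claim follows by Cauchy–Schwarz.

Let $M_j$ be the number of OOB points in $A_j$. Since $\mathbb P(j\in S)\le a/n$, Hölder's inequality gives
$$c_j^q\le C(a/n)^{q-1}E_\Theta\big[\mathbf 1\{j\in S\}(w_jM_j)^q\big].$$
Given the tree, $M_j$ is binomial with mean at most $n\mu(A_j)$. Averaging over $j$ yields $Ec_1^q\le CE[a^{-1}\sum_{j\in S}(1+\kappa_j^q)]$. ∎

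Let $d_A(x)$ be the sup-norm distance from $x$ to $\partial A$ after rescaling $A$ to a unit cube. Given $\lambda\ge1$ and $\delta\in(0,1/2)$, call $j\in S$ *irregular* if

1. $X_j\in\lambda A$ for more than $1/\delta$ leaves $A$, or
2. $d_A(X_j)\le\delta$ for some leaf $A$.

**Lemma 4.** *Fix $\lambda$. The maximal proportion of irregular points over all trees on $S$ tends to zero in expectation as first $s\to\infty$ and then $\delta\to0$.*

*Proof.* Keep each leaf independently with probability $\delta$. A point of the first kind lies in the dilate of a kept leaf with probability at least $1-1/e$. Apply (6) to the indicator of the union of these dilates, and average over the thinning. The proportion of points of the first kind is then at most $C\lambda^p\delta+C\phi(\delta)$.

For each point $j$ of the second kind, fix a leaf $A^j$ with $d_{A^j}(X_j)\le\delta$. Let $V\subset S$ be a uniformly random subset. With probability at least $2^{-4p-1}$, it omits $j$ and contains all other supporting points of the faces of $A^j$. So for some $V$ this happens on a set $J$ comprising at least that fraction of the points of the second kind.

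For $j\in J$, form $\hat A^j$ by moving each face of $A^j$ supported by $j$ to its other supporting point. Since cuts are midpoints, this doubles the signed distance from $X_j$ to that face. Side lengths therefore change by factors in $[1-\delta,2+\delta]$, and $d_{\hat A^j}(X_j)\le4\delta$. The box $\hat A^j$ depends only on $A^j$ and $V$. Hence the points of $J$ lie in
$$U=\bigcup_{j\in J}\{d_{\hat A^j}\le4\delta\},\qquad\text{and}\qquad \mu(U)\le C\delta.$$

Now record $V$, the shape and directions of the tree, and the number of points of $V$ in each leaf. Record also which leaves were used and, for each cut, which of its two supporting points are in $V$. There are at most $C^s$ records. A record and $(X_l)_{l\in V}$ determine the points of $V$ in every node. They therefore determine $U$, because a supporting point in $V$ is the extreme point of $V$ on its side. The points outside $V$ are independent of those in $V$. Thus the probability that some tree has $|J|\ge\beta s$ is at most $C^s2^s(C\delta)^{\beta s}$. For each $\beta>0$, this tends to zero once $\delta$ is small. ∎

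**Proof of Theorem 1.** In this proof all trees and index sets refer to $Z_2,\dots,Z_n$, and primes refer to $T'$. Since $X_1$ is an independent test point,
$$Ev_n=E\sum_{j\in S\cap S'}w_jw_j'\,\mu(A_j\cap A_j')\le C\,EO_n.$$
Dropping $w'_j$ and $A_j'$ gives $Ev_n\le a/(n-1)$. Dropping only $A_j'$, and using $\sum_jw_j'^2\le t_n$ and Lemma 3, gives $Ev_n\le C\sqrt{t_n/a}$. Together these give $Ev_n\le C(t_n/n)^{1/3}$, which settles (T1).

By passing to subsequences, it remains to prove $EO_n\to0$ under (T2) or (T3) when $a\ge cn$. Put $H=S\setminus S'$, so that $|H|\ge cn$ with probability tending to one. Given $\Theta,\Theta'$ and $(Z_j)_{j\in S'}$, the tree $T'$ is fixed and Lemma 2 applies with this $H$. For a possibly random function $g$, write
$$\langle g\rangle=E\,\frac1n\sum_{j\in H}g(Z_j).$$

Divide each side of each leaf of $T'$ into $2^k$ equal parts. Let $Q_k(x)$ be the resulting cell containing $x$, and let $\Pi_k$ be Lebesgue averaging over these cells. For a leaf $A$ of a tree on $S$, put $u_{A,k}=\Pi_k\mathbf 1_A$, so that $\sum_Au_{A,k}=1$. Let $\theta_k(x)$ indicate that $Q_k(x)$ lies in a single leaf of $T$. It is nondecreasing in $k$.

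*Step 1: the use of consistency.* For every fixed $k$ and every bounded centered function $\psi=\psi(\epsilon)$,
$$\langle\psi\,\Pi_kT\rangle\longrightarrow0. \tag{8}$$
Indeed, indices outside $S\cup S'$ contribute zero in expectation, so we may sum over all $j\notin S'$. Subtracting $\Pi_km$ also leaves the expectation unchanged. Averaging over $\Theta$ gives
$$\langle\psi\,\Pi_kT\rangle=E\int(E_\Theta T-m)\,\xi\,dx,\qquad \xi=\frac1n\sum_{j\notin S'}\psi(\epsilon_j)\frac{\mathbf 1_{Q_k(X_j)}}{|Q_k(X_j)|}.$$
The summands of $\xi$ are conditionally independent and centered, and there are at most $n2^{kp}$ cells. Hence $E\int\xi^2\le C2^{kp}$, and (8) follows from (3).

*Step 2: leaves that fill a small part of a cell.* For $\gamma\in(0,1)$ and a function $y$ with values $y_A$ on the leaves of a tree on $S$, put
$$h_y=\sum_Ay_A\min(u_{A,k},\gamma).$$
For every integrable $\zeta=\zeta(Z)$,
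$$\lim_{\gamma\to0}\limsup_n\,\sup_k\,E\sup\frac1n\Big|\sum_{j\in H}\big(\zeta(Z_j)h_y(X_j)-P[\zeta h_y]\big)\Big|=0, \tag{9}$$
where the inner supremum is over all trees on $S$ and all $|y|\le1$.

Since $|h_y|\le1$, truncation reduces the claim to $|\zeta|\le1$. By convexity we may take $y_A=\pm1$. We use Maurey's sampling method [13]. Keep each leaf with probability $\sqrt\gamma$, divide the sum over the kept leaves by $\sqrt\gamma$, and clip it to $[-1,1]$. Call the result $\hat h$. Before clipping it is unbiased for $h_y$, with variance at most
$$\gamma^{-1/2}\sum_A\min(u_{A,k},\gamma)^2\le\gamma^{1/2}.$$
Its mean absolute error is therefore at most $\gamma^{1/4}$ at every point. Apply (6) to $\zeta\hat h$ and average over the thinning. The inner supremum in (9) is at most $2\gamma^{1/4}+C\phi(\sqrt\gamma)^{1/2}$, outside an event of vanishing probability. This proves (9).

*Step 3: intermediate scales are rare.* Call $k$ *mixed* at $x$ if $\gamma<u_{A,k}(x)<1$ for some leaf $A$ of $T$. If $k$ is not mixed at $X_j$, $j\in S$, and $y$ is constant on the leaves of $T$, then
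$$\Pi_ky(X_j)=(1-\gamma)\theta_k(X_j)\,y(X_j)+h_y(X_j). \tag{10}$$

If $u_{A,k}(x)>\gamma$, each side of $Q_k(x)$ is shorter than $1/\gamma$ times the corresponding side of $A$. In particular, $x\in(3/\gamma)A$. If also $d_A(x)>\delta$, then after $\lceil\log_2(1/(\gamma\delta))\rceil$ further refinements the cell misses $\partial A$. Thus a point that is regular for $\lambda=3/\gamma$ has at most $\delta^{-1}\lceil\log_2(1/(\gamma\delta))\rceil$ mixed scales.

Let $K$ be uniform on $\{L,\dots,2L-1\}$ and independent of everything else. Write $\alpha\approx\beta$ if $\lim_{L\to\infty}\limsup_n|\alpha-\beta|=0$. By Lemma 4, for every fixed $\gamma$,
$$\langle\mathbf 1\{K\text{ is mixed}\}\rangle\approx0. \tag{11}$$

*Step 4: three consequences.* We claim:

- (i) $\langle\psi\,\theta_KT\rangle\approx0$ for bounded centered $\psi(\epsilon)$.
- (ii) $\langle\zeta\,\theta_K\rangle\approx0$ for integrable $\zeta$ with $E[\zeta\mid X]=0$.
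- (iii) If $\langle\theta_K\rangle\approx0$, then $EO_n\to0$.

For (i), let $T^R$ be $T$ clipped to $[-R,R]$. Since $P[\psi h_y]=0$, relations (9)–(11), with $\gamma\to0$ taken last, give $\langle\psi\,\Pi_KT^R\rangle\approx\langle\psi\,\theta_KT^R\rangle$.

To remove the clipping, let $u_z$ be the number of points of $S$ in $\{|T|>z\}$. As $\sum_{j\in S}T(X_j)^2\le\sum_jN_jY_j^2$, we have $Eu_z\le Ca/z^2$. Apply (6) to $\Pi_k\mathbf 1\{|T|>z\}$ and use (7). For large $R$, uniformly in $k$,
$$\langle\Pi_k|T-T^R|\rangle+\langle|T-T^R|\rangle\le C\int_R^\infty\phi(C/z^2)\,dz+o(1).$$
Here the exceptional event has probability $O(n^{-2})$, and it contributes $o(1)$ because $E\max_jY_j^2\le Cn$. Letting $R\to\infty$ and using (8) proves (i).

For (ii), take $y\equiv1$ in (10). Off the mixed scales, $(1-\gamma)\theta_K=1-h_1$. Now use $\langle\zeta\rangle=0$, $P[\zeta h_1]=0$, (9), (11) and the integrability of $\zeta$.

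For (iii), note that $(1-\gamma)\theta_K\le1-h_1\le1$ almost everywhere. By (9) with $\zeta=1$ and by (11), $\langle\theta_K\rangle\approx0$ implies $E[n^{-1}|H|\int\theta_K\,d\mu]\approx0$. By monotonicity, $E\int\theta_k\,dx\to0$ for each fixed $k$. If $|A\cap A'|\ge2^{2-k}|A'|$, each side of $A\cap A'$ is at least four cell sides long. Whole cells then cover a fraction at least $2^{-p}$ of it. Hence $O_n\le2^{2-k}+2^p\int\theta_k\,dx$, and (iii) follows.

*Step 5: case (T2).* Here $T(X_j)=Y_j$ for $j\in S$. Take $\psi=\operatorname{sgn}\epsilon-E\operatorname{sgn}\epsilon$ and $\zeta=\psi Y-E|\epsilon|$. By (ii) and (i),
$$E|\epsilon|\,\langle\theta_K\rangle\approx\langle\psi\,\theta_KY\rangle\approx0,$$
and (iii) concludes.

*Step 6: case (T3).* Fix a large $\tau$; the constants below do not depend on it. Call a point of $S$ *red* if $\epsilon_j>\tau$ and *blue* if $\epsilon_j<-\tau/(2\nu)$. Let $\pi$ and $\pi'$ be the corresponding probabilities. Let $J$ count the red points that share a leaf with a blue point.

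All weights within a leaf are at least $1/\nu$. So $T(X_j)\ge\tau/(3\nu)$ at every red point not counted by $J$. At any point of $S$,
$$T(X_j)\ge-\|m\|_\infty-\tau-\sum_{l\in S:X_l\in A_j}(-\epsilon_l-\tau)^+,$$
and $E(-\epsilon-\tau)^+\le C\pi$. Consequently,
$$\frac{\tau}{3\nu}\langle\mathbf 1_{\rm red}\theta_K\rangle\le\langle\mathbf 1_{\rm red}\theta_KT\rangle+C\tau\,\frac{EJ}{n}+C\pi.$$
Apply (i) and (ii) with $\psi=\zeta=\mathbf 1_{\rm red}-\pi$, and use $\langle|T|\rangle\le C$. We obtain
$$\limsup_L\limsup_n\langle\theta_K\rangle\le\frac C\tau+C\limsup_n\frac{EJ}{\pi n}. \tag{12}$$

It remains to bound $J$. Put $\Lambda=\log(1/\pi)$ and let $V$ be the set of red points. By (7), the leaves containing red points have expected total volume at most $C\pi\Lambda+o(1)$. So on average at most $C\pi n/\Lambda+o(n)$ red points lie in leaves of volume above $\Lambda^2/n$.

By Lemma 1, a blue point sharing a smaller leaf with $j\in V$ lies in
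$$U_j=\Big\{x\in3A_j^V:\ \prod_{r=1}^p|x_r-X_{jr}|\le\Lambda^2/n\Big\}.$$
Direct integration gives
$$|U_j|\le C\frac{\Lambda^2}n\big(1+\log^+(n|A_j^V|)\big)^{p-1}\le C\frac{\Lambda^2}n\big(\Lambda^{p-1}+\pi n|A_j^V|\big).$$
Since $\sum_{j\in V}|A_j^V|\le\nu$, the union $U$ of these sets has volume at most $C\Lambda^{p+1}(|V|/n+\pi)$.

Condition on $S$, the errors and the red covariates. Then $U$ is one of at most $(5p)^{|V|}$ fixed sets, and the blue covariates are i.i.d. For any $\beta\ge1$, the expected maximum of $N$ binomial variables with means at most $b$ is at most $(\log N+e^\beta b)/\beta$. Each blue point accounts for at most $\nu$ red points, so
$$\limsup_n\frac{EJ}{\pi n}\le C\Big(\frac1\Lambda+\frac1\beta+e^\beta\pi'\Lambda^{p+1}\Big).$$
For Gaussian errors, $\pi'\Lambda^{p+1}\to0$ as $\tau\to\infty$. Let $\tau\to\infty$ and then $\beta\to\infty$ in (12). This gives $\langle\theta_K\rangle\approx0$, and (iii) concludes. ∎

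**Proof of Corollary 1.** Let $x$ be uniform on the cube, with leaves $A$ and $A'$ in the two trees. For some fixed $\delta>0$, with probability at least $1/2$, both side ratios are at most $1/\delta$ and $d_A(x),d_{A'}(x)\ge\delta$. Then $|A\cap A'|\ge\delta^{2p}\min(|A|,|A'|)$. By symmetry, $EO_n\ge\delta^{2p}/4$. By Theorem 1, (3) cannot hold. ∎

**Proof of Theorem 2.** Put $\Delta=\hat Y-\mathbf m$. The sample standard deviations of $\hat\epsilon$ and of the true errors differ by at most $\|\Delta\|_n$. Hence $\hat\sigma^2_{RF}\to\sigma^2$ in $L_1$, which is [3, Theorem 1]. Next,
$$W(\hat Y+\epsilon_b^*)-\hat Y=D+(W\Delta-\Delta+W\epsilon_b^*).$$
Since $v_n\le1$, Theorem 1 gives $E\|W\epsilon_b^*\|_n^2=E[\hat\sigma^2_{RF}v_n]\to0$.

Jensen's inequality gives $\sum_i|(Wx)_i|^r\le\sum_jc_j|x_j|^r$ for $r\ge1$. By Lemma 3 and Hölder's inequality, $E\|D\|_n^2$ and $E|\Delta_1|^{2+\eta/2}$ are therefore bounded. With (3), this implies $\Delta_1\to0$ in $L_{2+\eta/4}$. Using Lemma 3 again, $E\|W\Delta\|_n^2\le E[c_1\Delta_1^2]\to0$. By Cauchy–Schwarz, $E\big|\hat R_B-\|D\|_n^2\big|\to0$, uniformly in $B$. ∎

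**Proof of Corollary 2.** (a) Since $D=\Delta-W\epsilon$, it suffices to show $E\|W\epsilon\|_n^2\to0$. Let $\bar\epsilon_j$ be the weighted mean error in $A_j$. By Jensen's inequality,
$$E\|W\epsilon\|_n^2\le CE\Big[\frac1a\sum_{j\in S}\kappa_j\bar\epsilon_j^2\Big],\qquad E\Big[\frac1a\sum_{j\in S}|\bar\epsilon_j|^{2+\eta}\Big]\le C.$$
By Lemma 3 and Hölder's inequality, we only need $E[a^{-1}\sum_jN_j|\bar\epsilon_j|]\to0$.

This sum equals $a^{-1}\sum_j\pm N_j\epsilon_j$, with signs that are constant on leaves. Given the draws and covariates, the count in Lemma 2 allows only $e^{o(a)}$ such sign vectors. Also $E\sum_jN_j^2\le Ca$. For bounded centered errors, Hoeffding's inequality and a union bound show that the expected maximum over these vectors tends to zero. Truncating and recentering the errors in this maximum gives the general case.

(b) The argument follows Klusowski and Tian [14]. Let $P^*$ be the empirical law of the draws. For a node $A$ with mean response $\bar Y_A$, put
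$$\Gamma(A)=\max_{r,z}\big|P^*[(Y-\bar Y_A)\mathbf 1_A\mathbf 1\{x_r\le z\}]\big|.$$
The best cut lowers the $P^*$ squared error by at least $\Gamma(A)^2/P^*(A)$, and its direction is offered with probability at least $1/p$. All decreases together are at most $P^*Y^2$.

Fix $L$. By Cauchy–Schwarz, the partition at some deterministic depth less than $L$ satisfies $E\sum_A\Gamma(A)\le CL^{-1/2}+o(1)$. The term $o(1)$ covers the boundedly many nodes that are already terminal. Let $\bar m$ be the $\mu$-average of $m$ on the cells of this partition.

For an additive step function $g$, we have $|P^*[(Y-\bar Y_A)g\mathbf 1_A]|\le C_g\Gamma(A)$. The uniform law of large numbers over boxes then yields
$$E\int(m-\bar m)^2d\mu=E\int(m-\bar m)\,m\,d\mu\le C_gL^{-1/2}+C\|m-g\|_{L_2(\mu)}+o(1).$$
The same bound holds for $EP^*(m-\bar m)^2$. Choosing $g$ and then $L$ makes both limits arbitrarily small. Since $\bar m$ is constant on the final leaves,
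$$E\|D\|_n^2\le CE\Big[\frac1a\sum_{j\in S}\kappa_j(m-\bar m)^2(X_j)\Big]+CE\int(m-\bar m)^2d\mu.$$
Lemma 3 and the boundedness of $m$ give (5). ∎

**Proof of Proposition 1.** Let $U_1,U_2$ be independent and uniform on $[0,1]$. Let $(\mathcal Kg)(u)$ be the expected value of $g$ at whichever of them is nearer to $u$. Define
$$b(u)=\frac{\sigma}{2\sqrt\pi}\,E\operatorname{sgn}\Big(u-\frac{U_1+U_2}2\Big),\qquad g=\sum_{l\ge0}(\mathcal K/2)^lb,\qquad m(x)=g(x_1).$$
Then $g$ is bounded, odd about $1/2$, and satisfies $g=\mathcal Kg/2+b$.

The rule first cuts along the second coordinate into strips of two points. It cuts a strip along the first coordinate if the point with the larger first coordinate has the larger value of $Y-m(X)$. Otherwise it cuts along the second coordinate.

For the strip containing $x$, each case has probability $1/2$, independently of the covariates and of the unordered pair of errors. In the first case, $T(x)$ has mean $\mathcal Kg(x_1)+2b(x_1)$, because $E\max(\epsilon_1,\epsilon_2)=\sigma/\sqrt\pi$. In the second case, both its signal part and its error part have mean zero by symmetry. Thus $ET(x)=m(x)$, while the signal part of $T(x)$ has mean $m(x)-b(x_1)$.

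The forest and its signal part are U-statistics of order $a$, with kernel variances bounded uniformly in $x$. Their variances are $O(a/n)$. Hence (3) holds, and in $L_1$
$$\|D\|_n^2\longrightarrow\int_0^1b^2=\frac{\sigma^2}{4\pi}\int_0^1(1-u^2)^2du=\frac{2\sigma^2}{15\pi}.$$
Theorem 2 finishes the proof. ∎

**Proof of Theorem 3.** Averaging (4) over the bootstrap errors gives $E^*\hat R_B=v_n\hat\sigma^2_{RF}+\|W\hat\epsilon\|_n^2$, where $\hat\epsilon=(I-W)\epsilon-D$. Put $\chi=n^{-2}\sum_j(c_j-1)^2$, and let $s_D^2$ be the sample variance of $D$. If $W$ depends only on the covariates $\mathbf X$, then, with $\|\cdot\|_F$ the Frobenius norm,
$$\begin{aligned}
E[\hat\sigma^2_{RF}\mid\mathbf X]&=\sigma^2(1+v_n-\chi)+s_D^2,\\
E[\hat\sigma^2_{RFboot}\mid\mathbf X]&=\sigma^2\Big(1-v_n^2-\tfrac1n\|W-W^2\|_F^2-(1-v_n)\chi\Big)+(1-v_n)s_D^2-\|WD\|_n^2.
\end{aligned}$$
For constant $m$ we have $D=0$, which proves the first assertion. For bounded $m$, Lemma 3 gives
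$$\begin{aligned}
E\hat\sigma^2_{RF}&=\sigma^2(1+Ev_n)+O(r_n),\\
E\hat\sigma^2_{RFboot}&=\sigma^2\Big(1-Ev_n^2-\tfrac1nE\|W-W^2\|_F^2\Big)+O(r_n),
\end{aligned} \tag{13}$$
where $r_n=n^{-1}+(E\|D\|_n^2)^{1/2}$.

(a) For $p=1$, every fully grown tree is the nearest neighbor rule on $S$. So the forest is the bagged nearest neighbor estimate [15], and $r_n\to0$. Put $\alpha=1/e$. If $R$ other points are closer to $X_i$ than $X_j$ is, then
$$W_{ij}=\Big(1-\frac R{n-1}\Big)^n-\Big(1-\frac{R+1}{n-1}\Big)^n\longrightarrow(1-\alpha)\alpha^R.$$
These weights decrease in $R$ and are at most $\alpha^R$. Thus $v_n\to v=(1-\alpha)/(1+\alpha)=0.4621\ldots$

Let $\beta_n=n^{-1}E\operatorname{tr}W^2$ and $\gamma_n=E\sum_{j,l}W_{1j}W_{1l}W_{jl}$. The matrices $I$ and $W$ are orthogonal for the inner product $n^{-1}E\operatorname{tr}(A^\top B)$. Bessel's inequality gives
$$\tfrac1nE\|W-W^2\|_F^2\ge\beta_n^2+(Ev_n-\gamma_n)^2/Ev_n.$$

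For two points at distance $d/n$, the interval between them counts towards both ranks. Two adjacent intervals of the same length count towards one rank each. The Poisson limit and Fatou's lemma give
$$\liminf\beta_n\ge2(1-\alpha)^2\int_0^\infty e^{-d\{2(1-\alpha)+1-\alpha^2\}}\,\mathrm dd=\frac{2(1-\alpha)}{3+\alpha}>0.375.$$

Next consider the neighbors of $X_1$ with ranks $u$ and $u+d$. The sides on which successive neighbors lie are asymptotically independent fair coins. The number of points between these two is therefore asymptotically $\mathrm{Bin}(d-1,1/2)$, increased by $u$ if they lie on opposite sides. With $h=(1+\alpha)/2$, dominated convergence gives
$$\begin{aligned}\limsup\gamma_n&\le(1-\alpha)^3\sum_{u,d\ge1}\alpha^{2(u-1)+d}h^{d-1}(1+\alpha^u)\\&=\frac{\alpha(1-\alpha)^3}{1-\alpha h}\Big(\frac1{1-\alpha^2}+\frac\alpha{1-\alpha^3}\Big)<0.192.\end{aligned}$$
Since $v^2+0.375^2+(v-0.192)^2/v>0.51$, part (a) follows from (13).

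(b) Drawing one direction per level instead of one per node does not change the law of the leaf of a given point. So $W$ is unchanged, and we use this version. Let $\ell=\lfloor\log_2n\rfloor-1$; all leaves have depth at least $\ell$ when $s\ge n/2$. Let $k=(k_1,\dots,k_p)$ count the directions in the first $\ell$ levels. Put
$$R_k=\prod_r[-2^{-k_r},2^{-k_r}],\qquad \rho_j=\max_r2^{k_r}\operatorname{side}_r(A_j),\qquad \delta_n=\ell^{-(p-1)/2}.$$
Then $A_j\subset X_j+\rho_jR_k$ and $|A_j|\le C\rho_j^p/n$. By the multinomial local limit theorem, $\max_k\mathbb P(k)\asymp\sum_k\mathbb P(k)^2\asymp\delta_n$.

We first show that, for $j\in S$ and every integer $q$,
$$E[\rho_j^q\mid\Theta]\le C. \tag{14}$$
As in [18], we use a product of beta variables. Along a fixed branch, enlarge each cell by moving each cut to its outer supporting point. The points of a node are conditionally uniform in the enlarged cell. Passing from $N$ to $N'\le(N+1)/2$ points multiplies one side by an independent $\mathrm{Beta}(N'+1,N-N')$ variable. Its $q$-th moment is at most $2^{-q}(1+2q/N)^q$. The sum of $1/N$ along a branch is bounded, and exchangeability gives (14).

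The Lipschitz property now yields $E\|D\|_n^2\le CE4^{-k_1}=C(1-3/(4p))^\ell$. Hence $r_n=O(n^{-c})$.

For a lower bound on $Ev_n$, let $W^k$ be the weights conditional on $k$. By (14), for a large fixed $\lambda$, the points in $X_1+\lambda R_k$ receive expected total weight at least $1/2$. Their expected number is bounded. So $E\sum_j(W^k_{1j})^2\ge c$ by Cauchy–Schwarz, and
$$Ev_n\ge c\sum_k\mathbb P(k)^2\ge c\,\delta_n.$$

For upper bounds, condition on four independent copies of $\Theta$, with direction counts $k^1,\dots,k^4$. Put $d_{tu}=\|k^t-k^u\|_1$. Let $\mathcal N$ count the closed walks of length four on the observations such that step $t$ joins an in-bag point of tree $t$ to another point in its leaf, in either direction. Expanding the squares gives
$$E\|W^2\|_F^2+E\sum_i\Big(\sum_jW_{ij}^2\Big)^2\le C\,E\mathcal N.$$

First count the walks whose step $t$ lies in $\lambda R_{k^t}$ for all $t$, where $\lambda\ge1$.

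- If the four vertices are distinct, integrate in each coordinate over the three narrowest steps. Since $\sum_r\min_tk_r^t\le\ell-\frac12\max d_{tu}$, the expected count is at most $Cn\lambda^{3p}2^{-\max d_{tu}/2}$.
- If opposite vertices coincide, the steps form two pairs with common endpoints. Here use $|R_{k^t}\cap R_{k^u}|\le Cn^{-1}2^{-d_{tu}/2}$.

In all cases the expected count is at most $Cn\lambda^{3p}\omega$, where
$$\omega=2^{-(d_{12}+d_{34})/4}+2^{-(d_{23}+d_{41})/4}.$$
The number of such walks through a given point has second moment at most $C\lambda^{6p}$. To see this, integrate along a spanning tree for each pattern of coinciding vertices in a pair of walks.

By Cauchy–Schwarz and (14), the walks in $\mathcal N$ whose largest $\rho$ lies in $(\lambda,2\lambda]$ thus have expected number at most $Cn/\lambda$. Summing dyadically and optimizing,
$$E[\mathcal N\mid\Theta^1,\dots,\Theta^4]\le Cn\inf_{\lambda\ge1}\big(\lambda^{3p}\omega+\lambda^{-1}\big)\le Cn\,\omega^{1/(3p+1)}.$$
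For each $c>0$ we have $E2^{-cd_{12}}\le C\max_k\mathbb P(k)\le C\delta_n$. By independence, $E\mathcal N\le Cn\delta_n^2$. The same count for closed walks of length two gives $Ev_n\le C\delta_n$.

We have shown that $Ev_n\asymp\delta_n$ and $Ev_n^2+n^{-1}E\|W^2\|_F^2=O(\delta_n^2)$. By Cauchy–Schwarz,
$$\tfrac1nE\|W-W^2\|_F^2=Ev_n+O(\delta_n^{3/2}).$$
The two bias formulas follow from (13). Finally, $E(\hat Y_1-m(X_1))^2=\sigma^2Ev_n+E\|D\|_n^2\to0$, which is (3). ∎
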